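# A SHORT PROOF OF THE COST OF EIGENSPACE RESTRICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a frozen attention layer derives keys and values from the same stored records, restricting those records can make a response exponentially more expensive to produce. Anonymous (2026) determined this cost exactly for a two-head scalar interface. We give a short, self-contained proof of that result. The unrestricted and restricted families are the two extreme widths of a strip, so one converse and one construction cover both. The converse compares the queries $q$ and $-q$ and bounds each partition sum by its largest term. The construction repeats finitely many records, with multiplicities that make them win attention one after another. The argument uses only elementary calculus. It also removes an additive loss from the finite converse, produces integer records, and determines the rate at every intermediate width, which was left open.

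## 1 INTRODUCTION

A prompt steers a frozen attention layer through records that supply both keys and values. Without logit biases, the way to give a record extra weight is to repeat it, and every copy lengthens the prompt. How many copies does a prescribed response require?

Anonymous (2026), which we call the source paper, answers this question for two coupled heads and the target $m\tanh q$. Its main result (Theorems 1–3 there) gives the exponential growth rate of the minimum count at every positive relative tolerance. It does so for arbitrary records and for records on the top eigenspace of the value map, and it shows that the second rate is strictly larger whenever it is positive.

The original converse passes to an auxiliary symmetric library with $2N^2$ records. The original construction joins a shifted, truncated binomial library to a separately built Gaussian palette, and checks the union on three query ranges. Two observations replace these arguments. First, the target is odd, so subtracting the responses at $q$ and $-q$ supplies all the symmetry the converse needs. Second, $e^{mw}$ copies of a record act as a logit bias $mw$. With finitely many distinct records, the construction then reduces to deciding which of finitely many lines is highest.

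Our contributions are:

1. **One converse for both families**, proved directly on the given library (Appendix A).
2. **One construction for both families**, verified by comparing adjacent lines (Appendix B).
3. **Exact strip rates**, which follow from the same two arguments (Section 3.2).

No result of the source paper is assumed.

## 2 THE INTERFACE AND ITS RECORD FAMILIES

Fix $Q,\epsilon>0$, and put $A=1+2\epsilon$ and $t=\tanh Q$. For an integer $m\ge1$, a *library* is a nonempty multiset of $N$ *records* $(x_i,y_i)\in[-m,m]^2$. At a query $q$, the two heads have attention weights

$$p_i=\frac{e^{qx_i}}{Z_x(q)},\qquad r_i=\frac{e^{qy_i}}{Z_y(q)},\qquad Z_x(q)=\sum_i e^{qx_i},\qquad Z_y(q)=\sum_i e^{qy_i}.$$

The output is the average of the two heads:

$$F(q)=\frac12\sum_i p_i\big[(1+\epsilon)x_i-\epsilon y_i\big]+\frac12\sum_i r_i\big[(1+\epsilon)y_i-\epsilon x_i\big]. \tag{1}$$

For head 1 we call $x_i$ the *key* and the first bracket the *value*, and likewise for head 2. The library is *accurate* at tolerance $\delta$ if

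$$|F(q)-m\tanh q|\le\delta m\qquad\text{for all }|q|\le Q.$$

It is *admissible* if it also contains two designated *anchors*, $(1,1)$ and $(-1,-1)$. Both anchors and all repeated records count toward $N$.

**One parameter for both families.** For a width $\tau\in[0,\infty]$, let $N_\tau(m,\delta)$ be the least size of an admissible library whose nonanchor records satisfy $|x+y|\le\tau m$. It is $+\infty$ if there is no such library. The unrestricted count $N_*$ of the source paper is $N_\infty$. Its restricted count $N_{\mathrm{anti}}$, for the eigenspace $y=-x$, is $N_0$.

Write $[z]_+=\max\{z,0\}$, and define

$$\kappa_\tau(u)=\min\Big\{u,\ \frac{u+\epsilon\tau}{A}\Big\},\qquad R_\tau(\delta)=\int_0^Q\Big[\frac{t-\delta}{A}-\kappa_\tau(\tanh s+\delta)\Big]_+ds. \tag{2}$$

For $u\ge0$, the two extreme cases are $\kappa_\infty(u)=u$ and $\kappa_0(u)=u/A$. We also use the continuous, strictly increasing function

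$$J(b)=b\operatorname{artanh}b+\tfrac12\log(1-b^2),\qquad 0\le b<1.$$

## 3 EXACT RATES FROM ONE CONVERSE AND ONE CONSTRUCTION

Throughout, $\delta>0$ and $\tau\in[0,\infty]$ are fixed.

**Theorem 1 (Finite converse).** *If every record of an accurate library satisfies $|x+y|\le\tau m$, then*

$$\log N\ge mR_\tau(\delta).$$

*The library need not be symmetric or contain the anchors.*

**Theorem 2 (Integer construction).** *For every $\rho>R_\tau(\delta)$ there is a constant $C$ with the following property. For all sufficiently large $m$, some admissible library has integer coordinates, satisfies $|x+y|\le\tau m$ outside the anchors, and has size $e^{m\rho}\le N\le Ce^{m\rho}$.*

**Theorem 3 (Exact rates and strict cost).** *As $m\to\infty$, $m^{-1}\log N_\tau(m,\delta)\to R_\tau(\delta)$. The unrestricted and restricted rates are*

$$R_\infty(\delta)=J\Big(\Big[\frac{t-(A+1)\delta}{A}\Big]_+\Big),\qquad R_0(\delta)=\frac1A\,J\big([t-2\delta]_+\big). \tag{3}$$

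*We have $R_0(\delta)>R_\infty(\delta)$ when $\delta<t/2$, and both rates vanish when $\delta\ge t/2$. As $\delta\downarrow0$, $R_\infty(\delta)\to J(t/A)$ and $R_0(\delta)\to J(t)/A$.*

**Recovering the original statements.** Theorem 1 with $\tau=\infty$ gives Theorem 1 of the source paper, without its loss of $\frac12\log2$. Theorem 3 gives the rate in its Theorem 2 and all of its Theorem 3.

The one remaining assertion concerns a rational $d$ with $0<d<\min\{\delta,t/(A+1)\}$. It asks for eventually admissible libraries with rational $O(\log m)$-bit coordinates and count exponent $J((t-(A+1)d)/A)$. This exponent exceeds $R_\infty(\delta)$, so it can be taken as $\rho$ in Theorem 2.

### 3.1 WHY THE RATE IS AN AREA

This subsection explains (2) informally. The proofs are in Appendices A–C.

Write a record in the eigenbasis of the value map as $m(\alpha+\beta,\alpha-\beta)$. In units of $m$, head 1 sees the key $k=\alpha+\beta$ and the value $v=\alpha+A\beta$. If all four sign choices $(\pm\alpha,\pm\beta)$ are present, a positive query favors the one with $\alpha,\beta\ge0$. The strip requires $2\alpha\le\tau$. These three conditions are equivalent to

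$$k\le v\le Ak\le v+\epsilon\tau. \tag{4}$$

At query $s$ the value may not exceed $\tanh s+\delta$, so the key may not exceed $\kappa_\tau(\tanh s+\delta)$. At query $Q$ the value must reach $t-\delta$, so the key must reach $(t-\delta)/A$.

For attention to pass from key $k$ to key $k+\Delta k$ at query $s$, the first record must be $e^{ms\Delta k}$ times as numerous as the second. The total exponent is $\int s\,dk$. It is smallest when the key rises as early as allowed and then stops, and in that case it equals the area (2).

### 3.2 HOW WIDE A STRIP REMOVES THE LOSS

**Corollary 4 (Critical width).** *We have $R_\tau(\delta)>R_\infty(\delta)$ if and only if*

$$\tau<\min\Big\{\frac{t-2\delta}{\epsilon},\ \frac{2(t-\delta)}{A}\Big\}. \tag{5}$$

For $Q=1$, $\epsilon=1/4$ and $\delta=0.05$, the threshold is about $0.949$. Proposition 4 of the source paper shows that the loss persists at sufficiently small widths, and its Section 7 lists the exact strip rate as open.

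## 4 RELATIONSHIP TO PRIOR WORK

**The original proof.** The model, the rates (3) and their interpretation as areas are due to Anonymous (2026), whose proof is the only earlier one we know. We keep three of its ideas: the two output identities in Step 2 of Appendix A, the use of sign and exchange symmetry in constructions, and the use of nearly equal keys with different values. Table 1 lists what is replaced.

Table 1: The two proofs compared.

| Task | Source paper (its Appendices A, B, G, I) | This paper |
|---|---|---|
| Handle asymmetric libraries | Ordered-pair library, sign reflection, gradient monotonicity | Subtract the responses at $q$ and $-q$ |
| Bound the count below | Entropy-area inequality, applied to each family | A sum is at least its largest term |
| Follow the target while keys rise | Truncated binomial, type and tail estimates, binary shift | One finite sequence of records |
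| Follow it after keys saturate | Gaussian palette with rational offsets and integer weights | The same sequence |
| Join the two regimes | Partition estimates on three query ranges | Not needed |

**Soft maxima and highest lines.** Replacing a sum of exponentials by its largest term is the classical Laplace principle, known in tropical geometry as Maslov dequantization (Viro, 2001). Calafiore et al. (2018) combine it with supporting hyperplanes to approximate convex functions by log-sum-exp functions. Our multiplicity exponents are a discrete Legendre transform of the same kind. Liu et al. (2025) use attention to assign values to the cells of a max-affine partition, which is the closest precedent for our construction. We claim no novelty for this device. What we add is that it attains the optimal count when keys, values and heads are coupled.

**Repetition as a bias.** It is well known that identical keys add the logarithm of their number to a logit; token merging uses this fact (Bolya et al., 2023). Raikova (2026, Section 6) counts the copies one scalar head needs to realize an attention table. In that setting, keys are chosen independently of values.

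## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What the proof shows.** The function $J$ is a binary relative entropy, which suggests a binomial construction. In our proof it appears only at the end, as an integral of $\tanh$. The cost comes from the key–value constraint (4), and attaining it requires no binomial structure.

**Limitations.** The construction is asymptotic, and we do not estimate how large $m$ must be. A zero rate means only that the count is subexponential. We do not revisit the source paper's RMSNorm corollary, value-map perturbations, finite certificates or experiments.

**Conclusion.** Both rates, the strict gap between them and the rates at all intermediate widths follow from a single pair of matching elementary bounds.

## AI USE STATEMENT

An AI system produced the proofs and the text. The proofs rely on no computation and have not been formally verified.

## A THE CONVERSE

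We prove Theorem 1.

### A.1 Step 1. Show that the keys are spread out

Let $X=\max_i x_i-\min_i x_i$ and $Y=\max_i y_i-\min_i y_i$. The values of head 1 lie in an interval of length $(1+\epsilon)X+\epsilon Y$. Those of head 2 lie in an interval of length $(1+\epsilon)Y+\epsilon X$. Each head outputs an average of its values, so accuracy at $\pm Q$ gives

$$2m(t-\delta)\le F(Q)-F(-Q)\le\frac A2(X+Y). \tag{6}$$

### A.2 Step 2. Bound the mean retrieved key

Let $f(q)=\frac12\sum_i(p_ix_i+r_iy_i)$. By (1),

$$F-f=\frac\epsilon2\sum_i(p_i-r_i)(x_i-y_i),\qquad Af-F=\frac\epsilon2\sum_i(p_i+r_i)(x_i+y_i).$$

The quantities $q(x_i-y_i)$ and $\log p_i-\log r_i$ differ by a constant independent of $i$, and $\sum_i(p_i-r_i)=0$. The first identity therefore gives

$$q\,(F-f)=\frac\epsilon2\sum_i(p_i-r_i)(\log p_i-\log r_i)\ge0.$$

The second identity gives $|Af-F|\le\epsilon\tau m$.

For $0\le s\le Q$, put $D=\frac12(F(s)-F(-s))$. The two bounds show that $\frac12(f(s)-f(-s))$ is at most $D$ and at most $(D+\epsilon\tau m)/A$. Accuracy gives $D\le m(\tanh s+\delta)$. Hence

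$$\tfrac12\big(f(s)-f(-s)\big)\le m\,\kappa_\tau(\tanh s+\delta). \tag{7}$$

### A.3 Step 3. Integrate

Put

$$G(q)=\tfrac14\log\big[Z_x(q)\,Z_x(-q)\,Z_y(q)\,Z_y(-q)\big].$$

Then $G(0)=\log N$ and $G'(s)=\frac12(f(s)-f(-s))$. For $0\le q\le Q$, keeping only the largest term of each sum gives $G(q)\ge q(X+Y)/4$. By (6) and (7),

$$\log N=G(q)-\int_0^qG'(s)\,ds\ \ge\ m\int_0^q\Big(\frac{t-\delta}{A}-\kappa_\tau(\tanh s+\delta)\Big)ds.$$

The last integrand is decreasing. The maximum of the right side over $q\in[0,Q]$ is therefore $m$ times the integral of its positive part, which is $mR_\tau(\delta)$. □

## B THE CONSTRUCTION

We prove Theorem 2. The function $R_\tau$ is continuous and vanishes on $[t,\infty)$. We can therefore fix $0<d<\min\{\delta,t\}$ with $R_\tau(d)<\rho$. Fix also $d'\in(d,\delta)$.

### B.1 Step 1. Choose keys, values and multiplicities

On $[0,Q]$ define

$$v(s)=\min\{\tanh s+d,\ t-d\},\qquad k(s)=\min\Big\{\kappa_\tau(\tanh s+d),\ \frac{t-d}{A}\Big\}.$$

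Then $|v(s)-\tanh s|\le d$. For $u\ge0$ we have $\kappa_\tau(u)\le u\le A\kappa_\tau(u)\le u+\epsilon\tau$. Comparing the two minima term by term gives

$$k\le v\le Ak\le v+\epsilon\tau. \tag{8}$$

The function $k$ is continuous and nondecreasing, with $k(Q)=(t-d)/A<1$ and $\int_0^Q(k(Q)-k(s))\,ds=R_\tau(d)$.

For an integer $n\ge1$, let $h=Q/n$. For $0\le j\le n$, set $q_j=jh$ and

$$k_j=k(q_j)+hq_j,\qquad v_j=v(q_j)+Ahq_j,\qquad w_j=\rho-\sum_{i=1}^jq_i(k_i-k_{i-1}).$$

The added terms $hq_j$ and $Ahq_j$ preserve (8) and make $k_j$ strictly increasing. Thus $\rho=w_0>\dots>w_n$. Summation by parts gives a Riemann sum, up to $O(h)$:

$$\rho-w_n=h\sum_{j=0}^{n-1}(k_n-k_j)\longrightarrow R_\tau(d)<\rho\qquad(n\to\infty).$$

Fix $n$ so large that $w_n>0$, $k_n\le1$ and $d+(AQ+1)h<d'$. None of these choices depends on $m$.

### B.2 Step 2. Build and count the library

Put $\alpha_j=(Ak_j-v_j)/(2\epsilon)$ and $\beta_j=(v_j-k_j)/(2\epsilon)$. Then

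$$\alpha_j+\beta_j=k_j,\qquad\alpha_j+A\beta_j=v_j,$$

and (8) gives $0\le2\alpha_j\le\tau$ and $\beta_j\ge0$.

A *type* with index $j$ is a triple $(\alpha,\beta,w)=(\pm\alpha_j,\pm\beta_j,w_j)$, with the signs chosen independently. For each type, round $m\alpha$ and $m\beta$ toward zero to integers $a$ and $b$, and take

$$\lceil e^{mw}\rceil\ \text{ copies of the record }\ (a+b,\ a-b).$$

Add the two anchors. All coordinates are integers in $[-m,m]$, since $|a|+|b|\le mk_n\le m$. Every nonanchor has $|x+y|=2|a|\le\tau m$. The size satisfies

$$e^{m\rho}\le N\le4(n+1)\lceil e^{m\rho}\rceil+2.$$

It remains to prove accuracy. The library is invariant under exchanging $x$ and $y$, so the two heads have equal outputs. It is invariant under negation, so $F$ is odd. It therefore suffices to study head 1 for $q\in[0,Q]$. For this head, the records of a type have key $a+b$ and value $a+Ab$.

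### B.3 Step 3. Check the types of highest score

Give each type the *score* $S(q)=w+q(\alpha+\beta)$, and let $M(q)\ge\rho$ be the largest score. We claim that

$$S(q)=M(q)\quad\Longrightarrow\quad|\alpha+A\beta-\tanh q|<d'. \tag{9}$$

Among types with index $j$, the largest score is $L_j(q)=w_j+qk_j$. By the definition of $w_j$,

$$L_j(q)-L_{j-1}(q)=(q-q_j)(k_j-k_{j-1})\qquad(1\le j\le n).$$

Suppose a type with index $j$ attains $M(q)$. Comparing $L_j$ with its neighbors gives $q_j\le q\le q_j+h$. (For $j=0$ or $j=n$, the missing inequality follows from $0\le q\le Q$.) Since $\tanh$ is 1-Lipschitz,

$$|v_j-\tanh q|\le AQh+d+h<d'.$$

If $q>0$, maximality forces $(\alpha,\beta)=(\alpha_j,\beta_j)$, so $\alpha+A\beta=v_j$. If $q=0$, the target is zero and $|\alpha+A\beta|\le v_j<d'$. This proves (9), including at ties.

### B.4 Step 4. Discard the inaccurate types

Rounding moves a key by at most $2$. The copies of a type thus contribute between $e^{-2Q}e^{mS(q)}$ and $2e^{2Q}e^{mS(q)}$ to $Z_x(q)$. Their total attention is at most

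$$2e^{4Q}e^{-m(M(q)-S(q))}.$$

The anchors contribute at most $2e^Q$ to $Z_x(q)$, so their attention is $O(e^{-m\rho})$.

Call a type *bad at $q$* if $|\alpha+A\beta-\tanh q|\ge d'$. The queries in $[0,Q]$ at which a given type is bad form a compact set. By (9), the continuous function $M-S$ is positive on that set, and hence bounded away from zero there. There are finitely many types, and neither the sets nor the scores depend on $m$. So the total attention on anchors and bad types tends to zero uniformly in $q$.

Every other record has value within $d'm+A+1$ of $m\tanh q$, and all values have magnitude at most $Am$. Therefore

$$\sup_{0\le q\le Q}\Big|\frac{F(q)}m-\tanh q\Big|\le d'+o(1),$$

which is less than $\delta$ for all sufficiently large $m$. □

## C EVALUATING AND COMPARING THE RATES

**Proof of Theorem 3.** The anchors have $|x+y|=2$. Theorem 1 therefore applies, with width $\max\{\tau,2/m\}$, to every library in the definition of $N_\tau$. This width eventually equals $\tau$ if $\tau>0$, and (2) is continuous in the width at zero. Thus $\liminf m^{-1}\log N_\tau\ge R_\tau(\delta)$. Theorem 2 gives $\limsup m^{-1}\log N_\tau\le\rho$ for every $\rho>R_\tau(\delta)$. This proves convergence.

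For every $b\le t$,

$$\int_0^Q[b-\tanh s]_+\,ds=J([b]_+).$$

Indeed, both sides vanish if $b\le0$, and otherwise we integrate up to $\operatorname{artanh}b\le Q$. Substituting $\kappa_\infty(u)=u$ and $\kappa_0(u)=u/A$ in (2) now gives (3). The vanishing for $\delta\ge t/2$ and the limits as $\delta\downarrow0$ follow from (3).

The integrand in (2) is continuous in $s$ and nonincreasing in $\tau$. At $s=0$ it equals $[t-2\delta]_+/A$ for $\tau=0$, and $[t-(A+1)\delta]_+/A$ for $\tau=\infty$. When $0<\delta<t/2$ the first is strictly larger, so $R_0(\delta)>R_\infty(\delta)$. □

**Proof of Corollary 4.** By the same continuity and monotonicity, $R_\tau(\delta)>R_\infty(\delta)$ exactly when the two integrands differ somewhere. This means that some $u\in[\delta,t+\delta]$ satisfies

$$\frac{u+\epsilon\tau}{A}<\min\Big\{u,\ \frac{t-\delta}{A}\Big\},\qquad\text{that is,}\qquad\frac\tau2<u<t-\delta-\epsilon\tau.$$

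Such a $u$ exists if and only if $\max\{\delta,\tau/2\}<t-\delta-\epsilon\tau$, which rearranges to (5). □
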